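# Multi-Label Noise Transition Matrix Estimation with One Moment Identity: Short Proofs and Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xia, Zhang, Ge and Liu estimate multi-label noise transition matrices from label correlations and state an error bound for their estimator. We derive the identifiability of the matrix, a closed form for the estimator, and an exact formula for its error from one fact: a certain product of two centered labels has mean zero. The error bound then follows from Hoeffding's lemma, without approximate Taylor expansions or Bernstein's inequality. As printed, the bound is false, because repeated estimations on one sample need not average out. We prove it with the original constants under the two conditions that its original proof uses, namely independent estimations and a large sample. The same argument gives a valid bound for a shared sample. Finally, one derivative computation proves the accompanying generalization bound whenever the noise rates are at most 3/4, and an example shows that some restriction is necessary.

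## 1 Introduction

In multi-label data, each label of an instance may be recorded wrongly. Class-dependent errors are described by one $2\times2$ *transition matrix* per class. Once these matrices are known, the training loss can be corrected for the noise [3], [4], [5], so it matters how accurately they can be estimated.

Li et al. [1], [2] estimate the matrix of one class from its correlation with an auxiliary class, repeat this for $R$ auxiliary classes, and aggregate the results. Their main guarantee for this estimator is an error bound [1, Theorem 5], which rests on an identifiability theorem [1, Theorem 4]. A generalization bound [1, Theorem 6] accompanies it. We know of no other proof of the error bound. The original proof solves a matrix equation, expands the solution and discards the remainder. It then computes variances as though all the estimated frequencies were independent, and applies the inequalities of Chebyshev and Bernstein.

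In this paper, we use a *moment identity* instead. Center the noisy label at its mean given one clean value, and center the auxiliary label at its mean given the *other* clean value. Whichever clean value occurs, one of the two factors has conditional mean zero, so their product has mean zero. Solving this equation identifies the matrix. Evaluating it on the sample gives the estimation error exactly.

The error bound cannot be proved literally as printed. Its fluctuation term vanishes as $R$ grows, which is false when the estimations share a sample, as they do in the algorithm. We therefore prove one theorem that covers both shared and independent samples, and recover the printed inequality in the second case.

### 1.1 Contributions

- We prove the identifiability theorem in two lines and obtain the estimator as a ratio of sample means.
- We give a short non-asymptotic error analysis. It yields the inequality of [1, Theorem 5] for independent estimations and explicitly large samples, and it halves the bias term.
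- We disprove that inequality for a shared sample and give a replacement that needs no assumption on the aggregation rule.
- We prove the generalization bound for noise rates up to 3/4, give a corrected version for all rates, and show that the printed version fails in general.

### 1.2 Organization

Section 2 fixes the setting. Section 3 presents the identity and the estimator, Section 4 states the error bounds, and Section 5 concludes. The proofs and limitations are in the appendices.

## 2 Problem Setting

**Preliminaries.** An instance $X$ has clean labels $Y^1,\dots,Y^q\in\{0,1\}$, each taking both values with positive probability. We observe $n$ independent copies of $(X,\bar Y^1,\dots,\bar Y^q)$, where $\bar Y^j$ is the noisy version of $Y^j$. The average over these examples is denoted by $\hat{\mathbb E}$.

**Noise transition matrix.** Given $Y^j$, the label $\bar Y^j$ is independent of $X$ and of all other labels. Its transition matrix is $T^j_{yk}=\mathbb P(\bar Y^j=k\mid Y^j=y)$, and the off-diagonal entries are the *noise rates*. For a fixed class $j$ and an auxiliary class $i\ne j$, we write $T=T^j$ and
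$$Y=Y^j,\qquad N=\bar Y^j,\qquad Z=\bar Y^i,\qquad t_y=\mathbb E[N\mid Y=y],\qquad m_y=\mathbb E[Z\mid Y=y].$$
Row $y$ of $T$ is $(1-t_y,t_y)$. For two matrices of this form, the entrywise norm satisfies $\|T-T'\|_1=2|t_0-t_0'|+2|t_1-t_1'|$.

**Statistically consistent algorithms.** Let a model assign probability $u_j$ to the observed value $k_j$ of label $j$. The cross-entropy loss, and its reweighted version [4], [6] used in [1], are
$$\mathcal L=\sum_{j=1}^q\log\frac1{u_j},\qquad \mathcal L_w=\sum_{j=1}^q\frac{u_j}{T^j_{k_j,k_j}u_j+T^j_{1-k_j,k_j}(1-u_j)}\,\log\frac1{u_j}.\tag{1}$$

**Transition matrix estimation.** The ratio formula below is classical. In epidemiology, it gives the accuracy of a new test from a comparison with an imperfect reference test whose error rates are known [7], [8]; see [9] for a recent account. Centering a noisy label in this way also underlies the unbiased losses of [3]. Our expansion of the ratio is the delta method with its remainder written out. Finite-sample guarantees for other estimators of noise rates appear in [10], [11], [12]. Our contribution is the resulting analysis of the bounds in [1], together with the counterexamples.

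## 3 Estimating Transition Matrices with a Moment Identity

### 3.1 Identifiability of the Transition Matrix

We keep the two standing assumptions of [1].

**Assumption 1.** The two noise rates of each class sum to less than one.

**Assumption 2.** For $i\ne j$, $\mathbb P(Y^i=1\mid Y^j=0)\ne\mathbb P(Y^i=1\mid Y^j=1)$.

**Remark 1.** These assumptions give $m_0\ne m_1$, because
$$m_1-m_0=(1-T^i_{01}-T^i_{10})\big(\mathbb P(Y^i=1\mid Y=1)-\mathbb P(Y^i=1\mid Y=0)\big).$$

**Theorem 1** ([1, Theorem 4]). *For $y\in\{0,1\}$,*
$$\mathbb E[(N-t_y)(Z-m_{1-y})]=0,\qquad\text{and}\qquad t_y=\frac{\mathbb E[N(Z-m_{1-y})]}{\mathbb E[Z-m_{1-y}]}.\tag{2}$$
*Hence the law of $(\bar Y^j,\bar Y^i)$ and the probabilities $\mathbb P(\bar Y^i\mid Y^j)$ determine $T^j$.*

The proof is in Appendix A.

### 3.2 The Estimator in Closed Form

Put $e_{kv}=\mathbb P(N=k,Z=v)$ and $\theta=(e_{00},e_{01},e_{10},m_0,m_1)$, with $e_{11}=1-e_{00}-e_{01}-e_{10}$. Then (2) reads $t_y=F_y(\theta)$, where
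$$F_y(\theta)=\frac{\sum_{k,v}e_{kv}\,k\,(v-m_{1-y})}{\sum_{k,v}e_{kv}\,(v-m_{1-y})}.\tag{3}$$

The algorithm of [1] forms an estimate $\hat\theta$ by counting. It counts $\hat e_{kv}$ on the training set, and $\hat m_y$ on selected examples whose clean label is believed to be $y$. It then solves $(\hat e_{kv})=\hat T^\top\hat P\hat M$. Here $\hat P$ is diagonal, the rows of $\hat T$ sum to one, and row $y$ of $\hat M$ is $(1-\hat m_y,\hat m_y)$.

Multiply this equation on the right by $(-\hat m_{1-y},1-\hat m_{1-y})^\top$, which annihilates row $1-y$ of $\hat M$. The result is proportional to row $y$ of $\hat T$, and normalizing it gives $\hat t_y=F_y(\hat\theta)$.

**Aggregation.** Using $R$ auxiliary classes produces $\hat T_1,\dots,\hat T_R$. The output $\hat T$ is the one among them that minimizes $\sum_r\|\hat T-\hat T_r\|_1$. Their mean is denoted by $\bar T$. We omit the index $r$ from the quantities of a single estimation.

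## 4 Theoretical Analyses

### 4.1 Estimation Error Bound

We use the sampling model behind the variance formulas of [1]. In each estimation, $\hat m_y$ is an average of $\lambda_yn$ independent Bernoulli variables with mean $m_y^*$, where $0<\lambda_1<\lambda_0$ and $\lambda_0+\lambda_1\le1$. These averages may depend on each other and on the training set in any way. Let $\theta^*=\mathbb E\hat\theta$.

**Assumption 3.** In every estimation, $|m_y^*-m_y|\le\Delta$ for $y=0,1$.

**Assumption 4.** $\|T-\hat T\|_1\le\|T-\bar T\|_1$.

Let $C$ bound the absolute values of the partial derivatives of $F_0$ and $F_1$ on the $R$ segments $[\theta,\theta^*]$, on which we assume that their denominators do not vanish. Put
$$n_1=\lambda_1n,\qquad V=\frac3{4n}+\frac1{2n_1},\qquad K=\begin{cases}R&\text{if the $R$ vectors $\hat\theta$ are independent,}\\1&\text{otherwise.}\end{cases}$$

**Remark 2.** Both assumptions are those of [1]. The region over which $C$ is taken is not specified there. The segments are where the original proof uses the derivatives, and a bound over any larger region is also an admissible $C$.

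Theorem 5 of [1] asserts that, under Assumptions 3 and 4, with probability at least $1-\delta$,
$$\|T-\hat T\|_1\le8C\Delta+\min\left\{4C\sqrt{\frac{2V}{R\delta}},\ \ 4C\sqrt{\frac{2V\log(4/\delta)}R}+\frac{8\log(4/\delta)}{3R}\right\}.\tag{4}$$
It also asserts consistency as $\Delta\to0$ and $n\to\infty$. Its proof uses two conditions that are absent from the statement. It adds the variances of the $R$ estimates as though they were independent, and its Lemma 7 takes $n$ to be large. Our main result is the following.

**Theorem 2.** *Let $\delta\in(0,1)$ and $\gamma=\log(240R/\delta)$. Suppose that Assumption 3 holds and $n_1\ge72C^2\gamma$. With probability at least $1-\delta$, both of the following hold:*
$$\|T-\hat T\|_1\le4C\Delta+22C\sqrt{\frac{\gamma}{n_1}},\tag{5}$$
$$\|T-\bar T\|_1\le4C\Delta+5.56\,C\sqrt{\frac VK\min\Big\{\frac1\delta,\,2\log\frac4\delta\Big\}}+\frac{108C^2\gamma}{n_1}.\tag{6}$$

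**Corollary 1.** *If also Assumption 4 holds and $n_1\ge K(1600C\gamma)^2$, then, with probability at least $1-\delta$, inequality (4) holds with $K$ in place of $R$ and $4C\Delta$ in place of $8C\Delta$. In particular, (4) holds as printed for independent estimations.*

Both results are proved in Appendix B.

**Remark 3.** Inequality (5) allows a shared sample and does not use Assumption 4. It gives the consistency assertion: $\hat T\to T$ in probability as $\Delta\to0$ and $n\to\infty$, with $C$, $R$ and $1/\lambda_1$ bounded. Some condition on $n$ is needed even for the estimator to be defined with high probability, since a denominator can vanish. The larger threshold in Corollary 1 serves only to match the constants of (4).

The independence condition cannot be omitted.

**Proposition 1.** *For every $\delta\in(0,1)$, there are an $R$ and a model satisfying Assumptions 1–4 with $\Delta=0$ and the following property. When the estimations share one sample, (4) fails with probability greater than $\delta$ for all large $n$.*

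The proof is in Appendix C.

### 4.2 Generalization Error Bound

Let $H$ consist of all networks $h(x)=W_d\sigma_{d-1}(\cdots\sigma_1(W_1x))\in\mathbb R^q$ of a given architecture with $\|W_i\|_F\le M_i$. The activations are element-wise, 1-Lipschitz and positive-homogeneous, and $\|x\|\le B$. The predicted probabilities are $g_j(x)=1/(1+e^{-h_j(x)})$.

Assume that, on this class, $\mathcal L$ is at most $M$ and is $L$-Lipschitz in the output $g(x)$. The loss $\mathcal L_w$ uses the true transition matrices. Put
$$U=\frac1{\min_{j,k}T^j_{kk}},\qquad\Lambda=U\min\Big\{\frac L4,\ \max\Big(1,\frac M4\Big)\Big\}.$$

**Theorem 3.** *For $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$ satisfies*
$$\mathbb E\mathcal L_w-\hat{\mathbb E}\mathcal L_w\le\frac{2Bq\Lambda(\sqrt{2d\log2}+1)\prod_iM_i}{\sqrt n}+UM\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{7}$$

The proof is in Appendix D.

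**Remark 4.** Theorem 6 of [1] is (7) for the empirical minimizer, with $L$ in place of $\Lambda$. If all noise rates are at most $3/4$, then $U\le4$ and $\Lambda\le L$, so Theorem 3 contains it. The original proof, following [6], removes the weights by an inductive contraction argument, although they depend on the network. We simply differentiate the weighted loss.

**Remark 5.** The Lipschitz hypothesis in [1] is written in terms of thresholded predictions, which do not determine the cross-entropy. We have read it in terms of $g(x)$. The appendix of [1] works with the logits, where the constant is 1. On that reading, we obtain $U\max(1,M/4)$ in place of this constant.

**Proposition 2.** *On either reading, [1, Theorem 6] is false if the noise rates and $\delta$ are unrestricted.*

The proof is in Appendix E.

## 5 Conclusion

One moment identity identifies the transition matrix, expresses the estimator of [1] as a ratio, and gives its error exactly. The resulting proof recovers the stated error bound for independent estimations on large samples. On a shared sample, the estimator still attains the rate $n^{-1/2}$ up to selection bias, but repetition need not improve its accuracy.

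## Appendix A: Proof of Theorem 1

Given $Y$, the product $(N-t_y)(Z-m_{1-y})$ has mean $(t_Y-t_y)(m_Y-m_{1-y})$, which vanishes for both values of $Y$. We can solve the resulting equation for $t_y$, because $\mathbb E[Z-m_{1-y}]=\mathbb P(Y=y)(m_y-m_{1-y})\ne0$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

A centered variable $\xi$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{a\xi}\le e^{a^2\tau^2/2}$ for all real $a$. We use three textbook facts [13, Chapter 2].

- A centered variable lying in an interval of length $2\tau$ is $\tau$-sub-Gaussian (Hoeffding's lemma).
- The parameters of arbitrary summands add, by Hölder's inequality. Those of independent summands add in squares.
- A $\tau$-sub-Gaussian variable satisfies $\mathbb E\xi^2\le\tau^2$ and $\mathbb P(|\xi|>x)\le2e^{-x^2/(2\tau^2)}$.

### B.1 Proof of Theorem 2

**The exact error.** Fix one estimation and one row $y$. Write
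$$m=m^*_{1-y},\qquad t=F_y(\theta^*),\qquad\nu=\mathbb EN,\qquad D=\mathbb EZ-m,$$
and let $\hat m,\hat t,\hat\nu,\hat D$ be their sample versions. Put $\psi(k,v)=(k-t)(v-m)$. By (3), $\mathbb E\psi(N,Z)=0$.

At $\theta^*$, the derivatives of $F_y$ in $e_{kv}$ and in $m_{1-y}$ are, respectively,
$$\frac{\psi(k,v)-\psi(1,1)}D\qquad\text{and}\qquad\frac{t-\nu}D.$$
Each is at most $C$ in absolute value. Since $\psi(0,0)-\psi(0,1)-\psi(1,0)+\psi(1,1)=1$ and $|D|\le1$, this gives
$$1\le1/|D|\le3C.\tag{8}$$

Define
$$A=\hat{\mathbb E}\Big[\frac{\psi(N,Z)}D\Big]+\frac{t-\nu}D(\hat m-m).$$
The centered variable $\psi(N,Z)/D$ lies in an interval of length $2C$. Hence $A$ is $Cs$-sub-Gaussian, where
$$s=\frac1{\sqrt n}+\frac1{2\sqrt{n_1}}\le\frac3{2\sqrt{n_1}}.$$
By (3) again, whenever $\hat D\ne0$, we have the exact identity
$$\hat D(\hat t-t)=\hat{\mathbb E}[(N-t)(Z-\hat m)]=DA-(\hat m-m)(\hat\nu-\nu).\tag{9}$$

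**The remainder.** Let $\eta=\sqrt{\gamma/(2n_1)}$, so that $\eta\le1/(12C)$. Each estimation involves six variables that are sub-Gaussian with parameter $1/(2\sqrt{n_1})$: the errors $\hat\nu-\nu$ and $\hat{\mathbb E}Z-\mathbb EZ$, and the two values each of $\hat m-m$ and $A/(3C)$. With probability at least $1-12Re^{-\gamma}=1-\delta/20$, all of them are at most $\eta$ in absolute value. We work on this event.

By (8), $|\hat D-D|\le2\eta\le|D|/2$, so $|\hat D|\ge1/(6C)$. The denominators of the two rows also keep the opposite signs that they have at $\theta$. Thus $\hat m_0\ne\hat m_1$, and the matrix equation of Section 3.2 is nonsingular. Now (8) and (9) give
$$|\hat t-t-A|=\frac{|(D-\hat D)A-(\hat m-m)(\hat\nu-\nu)|}{|\hat D|}\le6C(6C\eta^2+\eta^2)\le54C^2\eta^2.$$

The points $\theta$ and $\theta^*$ differ in only one coordinate on which $F_y$ depends. The mean value theorem therefore gives $|t-t_y|\le C\Delta$, and so
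$$|\hat t-t_y-A|\le C\Delta+54C^2\eta^2.\tag{10}$$

**Aggregation.** Since $|A|\le3C\eta$ and $C\eta\le1/12$, inequality (10) yields $\|T-\hat T_r\|_1\le4C\Delta+30C\eta$ for every $r$. The output $\hat T$ is one of the $\hat T_r$, which proves (5).

Let $\bar A_y$ be the average of the variables $A$ for row $y$ over the $R$ estimations. Averaging (10) gives
$$\|T-\bar T\|_1\le4C\Delta+2(|\bar A_0|+|\bar A_1|)+108C^2\gamma/n_1.$$
Each $\bar A_y$ is $\tau$-sub-Gaussian with $\tau=Cs/\sqrt K$.

Put $\Gamma(\delta)=\min\{1/\delta,2\log(4/\delta)\}$ and $\delta'=0.95\delta$. With probability at least $1-\delta'$,
$$|\bar A_0|+|\bar A_1|\le2\tau\sqrt{\Gamma(\delta')}.$$
If the minimum is $1/\delta'$, this is Markov's inequality applied to $\mathbb E(|\bar A_0|+|\bar A_1|)^2\le4\tau^2$. Otherwise, it is the tail bound applied to each row.

Finally, $\Gamma(\delta')\le\Gamma(\delta)/0.95$, and Cauchy–Schwarz gives $s^2\le(\frac43+\frac12)V=\frac{11}6V$. Since $4\sqrt{11/(6\cdot0.95)}<5.56$, we obtain (6). The two failure probabilities sum to $\delta$. ∎

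### B.2 Proof of Corollary 1

By Assumption 4, inequality (6) also holds for $\hat T$. We have $1/(2n_1)\le V\le1/n_1$ and $C\gamma/\sqrt{n_1}\le1/(1600\sqrt K)$. Hence the last term of (6) is at most $0.096\,C\sqrt{V/K}$, and
$$\|T-\hat T\|_1-4C\Delta\le\big(5.56\sqrt{\Gamma(\delta)}+0.096\big)C\sqrt{V/K}.$$
Since $5.656<4\sqrt2$, the right side is at most $4C\sqrt{2V/(K\delta)}$. It is also at most $8\gamma C/\sqrt{n_1K}\le1/(200K)$, which is less than $8\log(4/\delta)/(3K)$. Both entries of the minimum in (4), with $K$ in place of $R$, are therefore upper bounds. ∎

## Appendix C: Proof of Proposition 1

Take $q=R+2$, and let all clean labels equal one fair bit $Y$. Flip class 1 with probability $\rho\in(0,1/2)$ in each direction, and leave the other classes unflipped. Every class uses $R$ unflipped auxiliary classes. Fix $\lambda_1<\lambda_0<(1-\rho)/2$ and select only correctly labelled examples, which is possible with probability tending to one.

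Then $Z=Y$ and $\hat m_y=m_y=y$, so $\Delta=0$. The $R$ estimates coincide, so $\hat T=\bar T$ and all four assumptions hold.

For class 1, we have $\hat t_1=\hat{\mathbb E}[NY]/\hat{\mathbb E}Y$. By the central limit theorem, $\sqrt n(\hat t_1-t_1)$ converges in law to $G\sim\mathcal N(0,2\rho(1-\rho))$, whatever $R$ is. The right side of (4) is at most $c/\sqrt{nR\delta}$, where $c=4C\sqrt{3/2+1/\lambda_1}$ depends on neither $n$ nor $R$. Since $\|T-\hat T\|_1\ge2|\hat t_1-t_1|$,
$$\limsup_{n\to\infty}\mathbb P\big(\text{(4) holds}\big)\le\mathbb P\big(2|G|\le c/\sqrt{R\delta}\big).$$
This is less than $1-\delta$ for large $R$. ∎

Taking $C$ over a larger region, even one depending on $n$, does not help as long as $C$ is finite. Fix $n$ and take $\rho$ irrational. The error is then never zero, because $\hat t_1$ is rational. Neither the error nor $C$ depends on $R$, whereas the right side of (4) tends to zero as $R\to\infty$.

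## Appendix D: Proof of Theorem 3

For a function class $\mathcal G$, write $\mathfrak R(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_i\varepsilon_if(\xi_i)$, where the $\xi_i$ are the examples and the $\varepsilon_i$ are independent uniform signs. We use the following standard results, as [1] does.

1. If the functions in $\mathcal G$ take values in $[0,c]$, then $\sup_f(\mathbb Ef-\hat{\mathbb E}f)\le2\mathfrak R(\mathcal G)+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$ [14, Theorem 3.3].
2. Applying a $\Lambda$-Lipschitz function to each $f(\xi_i)$, possibly a different one for each $i$, multiplies the expectation over the signs by at most $\Lambda$ [14, Lemma 5.7].
3. For each $j$, $\mathfrak R(\{h_j:h\in H\})\le B(\sqrt{2d\log2}+1)\prod_iM_i/\sqrt n$ [15, Theorem 1].

Fix an example and a class $j$ with observed value $k$. Put $a=T^j_{kk}\ge1/U$, $b=T^j_{1-k,k}$ and $z=(2k-1)h_j(x)$. Set $u=1/(1+e^{-z})$ and $\pi=a/(a+be^{-z})\in(0,1]$. The corresponding summand of $\mathcal L_w$ in (1), and its derivative, are
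$$\phi(z)=\frac\pi a\log\frac1u,\qquad\phi'(z)=\frac1a\Big[\pi(1-\pi)\log\frac1u-\pi(1-u)\Big].$$
It follows that $0\le\mathcal L_w\le UM$ and
$$|\phi'(z)|\le U\max\Big\{\frac14\log\frac1u,\ 1-u\Big\}\le\frac U{4u}.$$

Scaling row $j$ of $W_d$ by a number in $[-1,1]$ stays within $H$ and changes only $h_j$. Hence the attainable values of $z$ form an interval. Unless this interval is a single point, the Lipschitz hypothesis gives $1/u\le L$ on it. Also, $\log(1/u)\le M$. Thus $\phi$ is $\Lambda$-Lipschitz on the interval, and we extend it by constants outside.

Now bound the supremum of the sum over $j$ by the sum of the suprema. By results 2 and 3, the class of weighted losses has $\mathfrak R\le q\Lambda B(\sqrt{2d\log2}+1)\prod_iM_i/\sqrt n$. Result 1 gives (7). ∎

## Appendix E: Proof of Proposition 2

Take $q=d=1$, so that $h(x)=\langle w,x\rangle$, and require $\|w\|\le M_1=\frac14\log n$. Let $X$ be uniform on the standard basis of $\mathbb R^n$, and let $Y$ be independent of $X$ with $\mathbb P(Y=1)=0.9$. Set $T_{01}=0$ and $T_{11}=1/n$. Then $B=1$ and $U=n$, and we may take $L=1+n^{1/4}$ and $M=\log L$.

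At $\delta=1-n^{-2}$, the bound of [1, Theorem 6] is $O(n^{-1/4}\log n)$ on either reading. It is asserted to hold with probability at least $n^{-2}$.

An example with observed label 1 has loss $n\log(1+e^{-h(x)})$. An example with observed label 0 has loss at most $\frac n{n-1}\max_uu\log(1/u)=1/e+o(1)$. By convexity, every admissible $w$ satisfies
$$\mathbb E\mathcal L_w\ge0.9\log\big(1+e^{-M_1/\sqrt n}\big)=0.9\log2-o(1).$$

Let $S$ count the observed labels equal to 1. Since $\mathbb P(S\ge k)\le1/k!$, we have $S\le\log n$ with probability $1-o(n^{-2})$. On that event, set $w$ equal to $\frac14\sqrt{\log n}$ on the coordinates of these examples and to zero elsewhere. This $w$ is admissible, and it has
$$\hat{\mathbb E}\mathcal L_w\le(\log n)\,e^{-\sqrt{\log n}/4}+1/e+o(1)=1/e+o(1).$$

The empirical minimizer does at least as well. Its generalization gap is therefore at least $0.9\log2-1/e-o(1)>1/5$ with probability $1-o(n^{-2})$. For large $n$, this contradicts the asserted bound. ∎

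## Appendix F: Limitations

- As in [1], sample selection is modelled by independent draws with a bounded bias. We do not prove that selection by a trained network satisfies this model.
- Corollary 1 recovers (4) only under independence and a lower bound on $n$. We have not optimized that lower bound.
- Proposition 2 uses extreme noise and $\delta$ close to one. For $U>4$ and small $\delta$, we prove (7) but do not decide whether $\Lambda$ can always be replaced by $L$.
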